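# Dimensionality Expansion by Random Binary Networks Attains Cover's Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks of binary neurons amplify the smallest differences between stimuli, and this form of chaos has been proposed to prepare stimuli for linear classification. How many stimuli does it make separable? We answer this question for $N\to\infty$ asynchronously updated neurons with independent Gaussian couplings. The update noise is the same for all stimuli, and the network starts, a bounded time before stimulation, from a state independent of the couplings. Consider any $P$ distinct stimuli on at most $N^{2/5}$ input neurons, chosen independently of the network. We prove that at every fixed time $t>0$, in units of the mean update interval, the responses span $\min\{P,N(1-e^{-t})\}+o(N)$ dimensions. Random labels are linearly separable up to the sharp threshold $P=2N(1-e^{-t})$, and at any fixed fraction of this load the margin stays bounded away from zero. The threshold is the same for every fixed coupling strength $g>0$ and every activation probability that rises from zero to one. No choice of connectivity can exceed it. Given the same stimuli, random rate networks with Lipschitz activation need a time at least of order $\ln N$ to reach such a margin at a load proportional to $N$.

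## I. Introduction

A recurrent network can support classification without being trained. It maps each stimulus to a high-dimensional state, and a linear readout assigns the label [2]. Cover's theorem gives the benchmark for such a representation: points in $d$ dimensions can be given random labels and still be separated only if there are at most about $2d$ of them [3]. The benchmark is attained by points in general position. The responses of a network to a few input neurons, however, are strongly dependent, and they need not be in general position.

Keup, Kühn, Dahmen and Helias [1] argued that discrete signaling expands low-dimensional stimuli especially fast. Extending a calculation of van Vreeswijk and Sompolinsky [4], they found that a small Hamming distance between two copies of a binary network grows at a rate proportional to its square root. They interpreted twice this distance as the dimension of the representation and used it to estimate the readout signal. In that picture the responses fill a submanifold whose dimension is a coupling-dependent fraction of the network size.

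The step from distance to dimension has remained heuristic. Distance is a property of two trajectories. Separability near capacity is a joint property of order $N$ trajectories, which all pass repeatedly through the same coupling matrix. Mean-field theory for a fixed number of replicas, including its recent kernel formulation [5], does not determine it.

Here we treat order $N$ trajectories directly, with quenched couplings (Section II A). We prove that the dimension of the representation is asymptotically the number of neurons updated since the stimulus (Section II B). Linear readouts attain Cover's bound for this dimension with a margin of order one (Section II C). Both statements hold even if there are only $\log_2P$ input neurons and stimuli differ by a single bit. Rate networks cannot produce such a margin from these stimuli in bounded time, at any fixed coupling strength (Section II D). Section II E explains the mechanism, and the Appendices contain the proofs.

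## II. Results

### A. Network model and classification task

We use the binary network of [1] and measure time in units of the mean update interval $\tau$. The states are $x_i\in\{-1,1\}$, $i=1,\dots,N$. The couplings are independent,
$$J_{ij}\sim\mathcal N(\bar g/N,\;g^2/N),\qquad g>0 .$$
Each neuron is updated at the times of its own Poisson process of rate one. An update of neuron $i$ at time $s$ draws an independent threshold $\theta$ and sets
$$x_i(s)=\operatorname{sgn}\Big(\sum_jJ_{ij}x_j(s-)-\theta\Big),\qquad \operatorname{sgn}0=1. \tag{1}$$
The distribution function of $\theta$ is the activation probability $T_p$. It is arbitrary, so both $T_p=(1+\tanh)/2$ and the deterministic Heaviside neuron are included.

The network starts at a fixed time $-t_0\le0$ in a deterministic state $x^0$. At time $0$, the states of $L\le N/2$ input neurons are overwritten by one of $P$ deterministic stimuli in $\{-1,1\}^L$. Random $x^0$ and random stimuli are covered by conditioning if they are independent of the network. We assume one of the following:

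- **(S1)** The stimuli are distinct and $L\le N^{2/5}$.
- **(S2)** Any two stimuli differ in at least five entries.

Stimulus $a$ produces the trajectory $x^a(s)$. As in [1], all $P$ replicas share the couplings, update times and thresholds. Let $X(s)$ be the $N\times P$ matrix with unit columns $X^a(s)=x^a(s)/\sqrt N$. We fix a readout time $t>0$ and write $X=X(t)$. The expected number of neurons updated since the stimulus is
$$n(t)=N(1-e^{-t}). \tag{2}$$

For labels $\ell\in\{-1,1\}^P$, the margin is
$$\kappa(\ell)=\max_{\|w\|\le1}\ \min_a\ \ell_a\,w\cdot x^a(t). \tag{3}$$
This is Gardner's normalization [6], in which independent random patterns below capacity have a margin of order one. If independent Gaussian noise of variance $\sigma^2$ is added to every neuron at the readout, each stimulus is misclassified with probability at most $e^{-\kappa^2/2\sigma^2}$.

"With high probability" (whp) means with probability tending to one as $N\to\infty$, uniformly in $x^0$, the stimuli and the index set $S$ below. The constants in Theorems 1 and 2 depend only on $g,\bar g,T_p,t_0,t$ and $\epsilon$. Norms without a subscript are Euclidean.

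### B. The dimension equals the number of updated neurons

**Theorem 1.** *Assume (S1) or (S2), let $P\le2N$, and fix $\epsilon>0$. There is $c>0$ such that, for any given set $S\subset\{1,\dots,P\}$ with $|S|\le n(t)-\epsilon N$, whp*
$$\|Xv\|+N^{-1/2}\sum_{a\notin S}|v_a|\ \ge\ c\,\|v\|\qquad\text{for all }v\in\mathbb R^P. \tag{4}$$
*In particular, if $P\le n(t)-\epsilon N$, then whp the smallest singular value of $X$ is at least $c$.*

There is a matching upper bound. A non-input neuron that has not been updated since time $0$ has the same state in all replicas. Hence, for any coupling matrix,
$$\operatorname{rank}X\le\#\{\text{neurons updated in }(0,t]\}+L+1. \tag{5}$$
Applying Theorem 1 to a subfamily of the stimuli gives the following.

**Corollary.** *Assume (S1), or (S2) with $L=o(N)$. Then $\operatorname{rank}X=\min\{P,n(t)\}+o(N)$ in probability. For every $\epsilon>0$, whp at least $\min\{P,n(t)\}-\epsilon N$ singular values exceed a positive constant.*

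This determines the signal of the one-hot readouts of [1] for noiseless stimuli. Suppose each readout is trained by least squares in the presence of readout noise of variance $\sigma^2$. The signal of the correct readout, averaged over stimuli, is then
$$\frac1P\sum_j\frac{s_j^2}{s_j^2+\sigma^2P/N},$$
where the $s_j$ are the singular values of $X$. Under the assumptions of the Corollary, let $P/N\to\alpha>0$ and then $\sigma\to0$. The signal tends to $\min\{1,(1-e^{-t})/\alpha\}$.

### C. Linear readouts attain Cover's capacity with a finite margin

**Theorem 2.** *Assume (S1) or (S2), and fix $\epsilon>0$. There is $\kappa_0>0$ with the following properties.*

1. *If $P\le n(t)-\epsilon N$, then whp $\kappa(\ell)\ge\kappa_0$ for all $2^P$ labelings.*
2. *If $P\le2n(t)-\epsilon N$ and $\ell$ is uniformly random, then whp $\kappa(\ell)\ge\kappa_0$.*
3. *If $L=o(N)$, $P\ge2n(t)+\epsilon N$ and $\ell$ is uniformly random, then whp $\kappa(\ell)=0$. This part holds for every coupling matrix chosen independently of $\ell$.*

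For low-dimensional stimuli the capacity per neuron is therefore, with $\tau$ restored,
$$\alpha_c(t)=2\,(1-e^{-t/\tau}). \tag{6}$$
An untrained random network is asymptotically optimal among all networks with this update schedule.

As an example, take all $2^L$ stimuli on $L$ inputs, with $2^L\le n(t)-\epsilon N$. By part 1, one random network then provides a robust linear readout for every Boolean function of its $L$ inputs. Here $L$ can be as large as $\log_2N-O(1)$.

### D. Rate networks need logarithmic time

Consider the rate network [1,7]
$$\dot h=-h+J\,T(h)+\xi,\qquad x=T(h),$$
with the same Gaussian couplings and an activation $T$ with Lipschitz constant $K>0$. All replicas share the noise $\xi$. At time $0$, the stimulus sets $h_i=\pm1$ on the input neurons, and the other coordinates agree across replicas. Put $\Lambda=K(|\bar g|+3g)$.

**Proposition 3.** *Let $L=o(N)$ and $P/N\to\alpha>0$, and let the labels be uniformly random. For any deterministic readout times $t=t_N\le(3\Lambda)^{-1}\ln(N/L)$, the margin (3) of the rate network tends to zero in probability.*

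The responses of a rate network may have full rank at once, as observed in [1]. They cannot be read out robustly until a time of order $\ln(N/L)$. Together with Theorem 2, this separates the computational power of discrete and continuous signaling for these stimuli.

### E. Mechanism of the expansion

The proof rests on two consequences of asynchronous updating.

First, a positive fraction of the neurons is updated exactly once. Their incoming weights have not acted on the dynamics before that update, and their outputs remain fixed afterwards. Grouped by update time, they form arbitrarily many feed-forward layers inside any time interval.

In these layers we construct for each stimulus a *probe*: a direction that overlaps with its response and is almost orthogonal to all other responses. The squared overlap grows from layer to layer by the same square-root law as the Hamming distance. It reaches a constant for all stimuli simultaneously (Appendix B). As a result, every sufficiently small extensive group of responses is well conditioned (Appendix C).

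Second, between the last two updates of a typical neuron, some of its presynaptic neurons are updated for the first time. Certain differences between its weights from these neurons have never influenced the dynamics. They supply independent Gaussian randomness, even after order $N$ trajectories have been observed. We show that this makes almost every updated neuron add a new dimension (Appendices D and E). A counting argument turns (4) into Cover's factor of two (Appendix F).

## III. Discussion

### A. Distance and dimension

For $L=o(N)$, the dimension estimated in [1] is
$$d(t)=d_*(1-e^{-t/2})^2,\qquad d_*=\tfrac4\pi Ng^2\langle T'\rangle^2,$$
where $T=2T_p-1$. It grows quadratically at short times and is small at weak coupling. The linear dimension $n(t)$ grows linearly and does not depend on $g$.

There is no conflict with the replica calculation itself. The mean Hamming distance fixes the total variance of the responses across stimuli. Theorem 1 shows that this variance is spread over nearly all available directions. Residual correlation between trajectories therefore does not confine them to a smaller linear subspace.

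The rank of the response matrix was proposed as a measure of reservoir quality by Legenstein and Maass [8]. In the present model it is asymptotically maximal at every fixed $g>0$.

### B. Relation to earlier work

**Recurrent networks.** The square-root growth of distances is due to [4] and, for general activation functions, to [1]. Bauer, Keup, Kadmon and Helias [5] showed within mean-field theory that it produces a jump in the network's kernel at coinciding stimuli. That jump suggests good conditioning at fixed $P$. It does not give the load at which a network of $N$ neurons fails.

**Feed-forward networks.** The closest rigorous result we know is by Becchetti, Russo and Skorupinski [9]. For one random sign layer and data with angular separation $\varphi$, they prove full rank at width $O(P/\varphi)$. They also bound the smallest singular value, with logarithmic losses. Their bounds are nonasymptotic and apply to general real data. For states that differ in one neuron, however, $\varphi$ is of order $N^{-1/2}$, and the guarantee covers only $P=O(\sqrt N)$.

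Other related results concern nonsmooth activations [10], the improvement of conditioning with depth [11], the enrichment of data by random threshold layers [12], and the singular values of deep feature matrices [13]. In all of these, each layer has its own weights. Theorems 1 and 2 allow recurrent reuse of the weights and identify the sharp constant.

**Methods.** Inequality (4) is a form of the restricted eigenvalue condition [14]. Combining distances to subspaces with a bound on sets of small entropy follows the strategy of Rudelson and Vershynin [15]. Appendix C adapts the small-ball method [16] and Maurey's sparsification [17]. The adaptive Gaussian conditioning in Appendix E is standard [18]. The correspondence between sign patterns and active constraints in Appendix F is known from complementarity problems and hyperplane arrangements [19,20].

### C. Limitations

The results concern separability with frozen update noise. A perturbed stimulus counts as a new stimulus, so we prove nothing about generalization within noisy classes, or about its peak at $2\tau\ln2$ found in [1].

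The times $t_0$ and $t$ are arbitrary but fixed, and our constants deteriorate as they grow. An exactly stationary background state, which depends on $J$, is not covered. Neither are sparse or reciprocal couplings.

Convergence to (6) should be slow. A neuron whose last threshold exceeds all of its $P$ inputs responds identically to all stimuli. For the tanh activation, a Gaussian estimate of the largest input puts the fraction of such neurons at $\exp[-O(\sqrt{\ln N})]$. We therefore expect the capacity to depend visibly on $g$ at the network sizes simulated in [1].

## Appendices

In Appendices A–F, $N$ is large, and $P\le2N$ except in the proof of part 3 of Theorem 2. The letters $c$ and $C$ denote positive constants, independent of $N$, that may change from line to line.

### A. Update times and one-shot neurons

Write $J_{ij}=\bar g/N+gW_{ij}/\sqrt N$. If neuron $i$ is updated at time $s$ with threshold $\theta$, its outputs in the replicas are $y^a=\operatorname{sgn}h^a$, where
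$$h^a=W_i\cdot X^a(s-)+\mu^a-\theta/g,\qquad \mu^a=\frac{\bar g}{gN}\sum_jx^a_j(s-). \tag{A1}$$
Note that $|\mu^a|\le|\bar g|/g$.

Choose $\Delta>0$ such that $t/\Delta\ge5$ is an integer and
$$\int_{3\Delta}^{t-\Delta}e^{-(t-s)-2\Delta}\,ds\ \ge\ 1-e^{-t}-\epsilon/2. \tag{A2}$$
We classify neurons by their updates in $[-t_0,t]$:

- A non-input neuron is *silent* if it is never updated.
- A non-input neuron is *one-shot* if it is updated exactly once.
- Any neuron is *regular* if its last update occurs at a time $s\in(3\Delta,t-\Delta)$ and it has no update in $[s-2\Delta,s)$.

A neuron may be both one-shot and regular. Put $\beta=e^{-t-t_0}/4$. The update times have the following properties whp.

- **(U1)** There are at least $\beta N$ silent neurons, at least $n(t)-\epsilon N$ regular neurons, and at most $2(t+t_0)N$ updates in total.
- **(U2)** Every interval $I\subset[0,t]$ with $|I|\ge N^{-0.49}$ contains the updates of at least $\beta|I|N$ one-shot neurons.
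- **(U3)** Any two stimuli differ at an input neuron that is not updated in $[0,N^{-0.45}]$.

Property (U1) is the law of large numbers, since the integral in (A2) is the probability of being regular. In (U2), the mean count is at least $2\beta|I|N$. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp all these counts are within $\sqrt N\ln N$ of their means. Property (U3) fails with probability at most $LN^{-0.45}$ under (S1) and at most $P^2N^{-2.25}$ under (S2).

From now on we condition on update times that satisfy (U1)–(U3).

Let $\mathcal F_s$ be generated by the thresholds drawn before time $s$ and the rows $W_i$ of all neurons updated before $s$. It determines all trajectories before $s$. If a one-shot neuron is updated at $s$, its row and threshold are independent of $\mathcal F_s$. Probabilities and expectations for such a neuron are always conditional on $\mathcal F_s$.

Fix a set $\mathcal Z$ of $\lfloor\beta N\rfloor$ silent neurons. Let $\xi^a$ be $X^a(s-)$ with the coordinates in $\mathcal Z$ set to zero. The norm $r=\|\xi^a\|\in[1/2,1]$ is the same for all $a$. For a one-shot neuron, (A1) becomes
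$$h^a=w\cdot\xi^a+\mu^a-\vartheta,\qquad \vartheta=\theta/g-N^{-1/2}\sum_{j\in\mathcal Z}W_{ij}x^0_j. \tag{A3}$$
Here $w$ is standard Gaussian on the coordinates outside $\mathcal Z$ and is independent of $\vartheta$.

The law of $\vartheta$ is a fixed law convolved with a Gaussian whose variance tends to $\beta$. Its density $f$ therefore satisfies
$$f\le C,\qquad \textstyle\int|f''|\le C,\qquad f\ge c_K>0\ \text{ on each interval }[-K,K]. \tag{A4}$$
This is why no regularity of $T_p$ is needed.

We will use one elementary inequality several times. If adapted events $E_k$ have conditional probabilities $p_k$, then
$$\Pr\Big(\sum_k\mathbf 1_{E_k}\le\tfrac12\sum_kp_k-u\Big)\le e^{-u}. \tag{A5}$$
It holds because $\exp\sum_k(p_k/2-\mathbf 1_{E_k})$ is a supermartingale.

### B. From single flips to probes

Let $m=\lceil\log_2\ln N\rceil$. For a base time $s_0$, define the windows
$$I_j=\big(s_0(1+2^{-j-1}),\ s_0(1+2^{-j})\big],\qquad j=m,m-1,\dots,0.$$
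They occur in this order and end at time $2s_0$. By (U2), $I_j$ contains at least $c\,2^{-j}N$ one-shot updates.

Both lemmas below lead to the recursion
$$d_j=c_*2^{-j}\sqrt{d_{j+1}},\qquad 0<c_*\le1. \tag{B1}$$
Its solution is $d_j=c_*^2\,4^{-j-1}A^{2^{j-m}}$, with $A=4^{m+1}d_m/c_*^2$. If $1/N\le d_m\le(\ln N)^{-3}$, then $1/N\le A\le1$. In that case
$$d_j\ge d_m\ \text{ for all }j,\qquad d_0\ge c_*^2/(4e). \tag{B2}$$

**Lemma 1.** *There is $\delta>0$ such that whp $|X^a(s)\cdot X^b(s)|\le1-\delta$ for all $a\ne b$ and all $s\in[\Delta/2,t]$.*

*Proof.* Suppose replicas $a$ and $b$ are at Hamming distance $D\ge1$ just before a one-shot update. The difference between $w\cdot\xi^a+\mu^a$ and $w\cdot\xi^b+\mu^b$ is Gaussian with standard deviation $2\sqrt{D/N}$. With probability at least $1/4$, these two numbers lie in a fixed bounded interval and differ by at least $\sqrt{D/N}$. By (A4), $\vartheta$ falls between them with probability at least $c\sqrt{D/N}$. The resulting disagreement persists until time $t$.

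On $[0,N^{-0.45}]$ we have $D\ge1$ by (U3). By (U2), the conditional probabilities of disagreement in this interval sum to at least $cN^{0.05}$. By (A5), at least $N^{0.04}$ persistent disagreements arise, except with probability $\exp(-N^{0.04})$.

Take $s_0=\Delta/4$ and $d_m=N^{-0.96}$. Suppose there are $d_{j+1}N$ persistent disagreements before $I_j$. For small $c_*$, the conditional probabilities in $I_j$ then sum to at least $4d_jN$. By (A5) and (B2), at least $d_jN$ disagreements arise in $I_j$, except with probability $\exp(-N^{0.04})$.

A union bound over windows and pairs gives $D\ge d_0N$ from time $\Delta/2$ on. The silent neurons give $D\le(1-\beta)N$. ∎

We call unit vectors $e_1,\dots,e_P$ *$(\sigma,\rho)$-probes at time $s$* if they are $\mathcal F_s$-measurable, are supported on one-shot neurons updated before $s$, and satisfy
$$e_a\cdot X^a(s)\ge\sigma,\qquad |e_a\cdot X^b(s)|\le\rho,\qquad|e_a\cdot e_b|\le\rho\qquad(a\ne b). \tag{B3}$$
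These inequalities remain valid until time $t$, and they also hold with $\xi$ in place of $X$.

**Lemma 2.** *There is a constant $\sigma>0$ such that whp there are $(\sigma,N^{-1/4})$-probes at time $\Delta$.*

*Proof.* Take $s_0=\Delta/2$. In each window we assign variables $\phi_a\in[-1,1]$ to every one-shot neuron updated there. Let $u_a\in\mathbb R^N$ have the entries $\phi_a/\sqrt N$ on these neurons and zero elsewhere. By Azuma's inequality and a union bound, whp
$$u_a\cdot X^b=\frac1N\sum\mathbb E[\phi_ay^b]\pm N^{-1/3},\qquad u_a\cdot u_b=\frac1N\sum\mathbb E[\phi_a\phi_b]\pm N^{-1/3} \tag{B4}$$
for all $a,b$ and all windows. The sums run over the one-shot neurons of the window. The new probes are the vectors $u_a/\|u_a\|$.

*First window.* In $I_m$, take $\phi_a=\sin(\omega h^a)$ with $\omega=\ln N$.

Let $b\neq a$. Given $\theta$ and $h^b$, the field $h^a$ is Gaussian with variance at least $\delta$, by (A1) and Lemma 1. Hence $|\mathbb E\phi_ay^b|$ and $|\mathbb E\phi_a\phi_b|$ are at most $e^{-\delta\omega^2/2}$.

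By (A3) and (A4), the density $q$ of $h^a$ satisfies $q(0)\ge c$ and $\int|q''|\le C$. Two integrations by parts give
$$\mathbb E\phi_ay^a=\int_0^\infty\sin(\omega z)\,[q(z)+q(-z)]\,dz=\frac{2q(0)}\omega+O(\omega^{-2}).$$
Thus $1\ge\|u_a\|\ge u_a\cdot X^a\ge(\ln N)^{-3}$. We obtain probes with
$$\sigma_m=(\ln N)^{-3},\qquad \rho_m=2N^{-1/3}\sigma_m^{-2}.$$

*Later windows.* Suppose $(\sigma_{j+1},\rho_{j+1})$-probes $e_a$ are available before $I_j$. Let $R_a=1-2e_ae_a^{\mathsf T}$ be the reflection along $e_a$. With $\vartheta$ held fixed, define
$$\phi_a(w)=\tfrac12\big[y^a(w)-y^a(R_aw)\big].$$
Then $\phi_ay^a=\phi_a^2$ is the indicator that the reflection changes $y^a$.

Write $h^a=(e_a\cdot\xi^a)z+\bar h$, where $z=w\cdot e_a$. The remainder $\bar h$ is independent of $z$, and by (A4) its density is bounded below on $[-1,1]$. Therefore
$$\mathbb E\phi_a^2=\Pr\big(|\bar h|<(e_a\cdot\xi^a)|z|\big)\ge c\,\sigma_{j+1}.$$

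Now let $b\ne a$ and $F\in\{y^b,\phi_b\}$. The variable $F$ depends only on the signs of $w\cdot\xi+\mu^b-\vartheta$ for $\xi\in\{\xi^b,R_b\xi^b\}$. For both vectors, $|e_a\cdot\xi|\le3\rho_{j+1}$. Replacing $w$ by $R_aw$ moves these two fields by at most $6\rho_{j+1}|z|$. Since $f\le C$, it changes $F$ with probability at most $C\rho_{j+1}$. The reflection preserves the law of $w$ and reverses the sign of $\phi_a$, so
$$|\mathbb E\phi_aF|=\tfrac12\big|\mathbb E\,\phi_a\,(F-F\circ R_a)\big|\le C\rho_{j+1}.$$

We have $u_a\cdot X^a=\|u_a\|^2$. By (B4), the new probes therefore have parameters
$$\sigma_j^2=c_*2^{-j}\sigma_{j+1},\qquad\rho_j=C\rho_{j+1}/\sigma_j^2 .$$
This is (B1) for $d_j=\sigma_j^2$. By (B2), all $\sigma_j^2$ are at least $(\ln N)^{-6}$, so the errors in (B4) are absorbed in the constants. Moreover, $\sigma_0$ is bounded below, and
$$\rho_0\le N^{-1/3}(C\ln^6N)^{m+1}\le N^{-1/4}.\qquad ∎$$

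### C. A lower bound on sets of small entropy

**Lemma 3.** *On the event of Lemma 2, the output vector $y\in\{-1,1\}^P$ of a one-shot neuron updated after time $\Delta$ satisfies*
$$\mathbb E|v\cdot y-z|^{4/3}\ge c$$
*for all unit vectors $v$ and all $z\in\mathbb R$.*

*Proof.* Let $H$ be the normalized Hermite polynomial of degree five and $G$ a standard Gaussian. We use two standard facts [21]. For unit vectors $e,e'$,
$$\mathbb E[H(w\cdot e)F(w\cdot e')]=(e\cdot e')^5\,\mathbb E[H(G)F(G)].$$
Every polynomial $\Phi$ of degree five in Gaussian variables satisfies $\mathbb E\Phi^4\le9^5(\mathbb E\Phi^2)^2$.

The function $k(u)=\mathbb E[H(G)\operatorname{sgn}(G-u)]$ is continuous, bounded by one, and nonzero at $u=0$. Put $k_a=k((\vartheta-\mu^a)/r)$. By (A4), $\mathbb E|k_a|\ge c$. Define
$$\Phi=\sum_av_a\operatorname{sgn}(k_a)\,H(w\cdot e_a).$$
Integrating first over $w$ and using (B3) with $\rho=N^{-1/4}$, we get
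$$\mathbb E[\Phi\,(v\cdot y-z)]\ge c\sigma^5-P(2\rho)^5\ge c,\qquad\mathbb E[\Phi^2\mid\vartheta]\le1+P\rho^5\le2.$$
Hence $\mathbb E\Phi^4\le C$, and Hölder's inequality gives the claim. ∎

Call $I=(k\Delta,(k+1)\Delta]\subset[\Delta,t]$, with $k$ an integer, a *grid interval*. Pair the one-shot neurons of $I$ consecutively in time, discarding one if necessary. This gives $M\ge cN$ pairs $(j,j')$. Let $\Gamma_I$ be the $M\times N$ matrix whose row for such a pair acts as
$$x\mapsto(x^0_jx_j-x^0_{j'}x_{j'})/\sqrt2 .$$
Its rows are orthonormal. The paired neurons are still in their initial states before $I$, so
$$\Gamma_IX^a(s)=0\qquad\text{for all }a\text{ and all times }s\text{ before }I. \tag{C1}$$

We also need Maurey's sparsification. A vector $u\in\mathbb R^P$ with $\|u\|_1\le R$ is the mean of a random vector that equals either zero or $\pm R$ times a coordinate vector. Let $u'$ be the average of $k$ independent copies. Its possible values lie in a deterministic set $\mathcal M(R,k)$ with
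$$\ln|\mathcal M(R,k)|\le\ln\binom{2P+k}{k}\le k\ln\big(e(1+2P/k)\big). \tag{C2}$$

**Lemma 4.** *There are $\gamma,\lambda\in(0,1)$ with the following property. Let $I$ be a grid interval, and let $\mathcal V\subset\mathbb R^P$ be a set of at most $e^{\gamma N}$ points that is measurable at the start of $I$. Then whp*
$$\|\Gamma_IXv\|^2\ge\lambda$$
*for every unit vector $v$ within $\ell_1$-distance $\sqrt{\gamma N}$ of $\mathcal V$.*

*Proof.* We work on the event of Lemma 2. For each pair, let $Y=(x_j^0y_j-x^0_{j'}y_{j'})/2\in[-1,1]^P$, where $y_j$ is the output vector of neuron $j$. Let $\hat\nu$ be the empirical law of these $M$ vectors. Let $\nu$ be the average of their conditional laws, each given the past before its pair. Then
$$\|\Gamma_IXv\|^2=\frac{2M}N\int(Y\cdot v)^2\,d\hat\nu .$$

*Choice of a level.* Apply Lemma 3 to the second neuron of each pair. This gives $\int|Y\cdot v|^{4/3}d\nu\ge c_0$ for all unit $v$. Also $|Y\cdot v|\le\sqrt{2N}$.

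Define $K_0$ by $K_0^{4/3}=c_0/2$, and consider the levels $K=2^iK_0\le\sqrt{2N}$ with $i\ge0$. Put $p_K=c_1K^{-3/2}$, with $c_1$ so small that $p_K\le1$ and $\sum_K(2K)^{4/3}p_K<c_0/2$. Every unit $v$ then has a level $K$ at which
$$\nu(|Y\cdot v|>K)\ge p_K. \tag{C3}$$

*Approximation at that level.* Suppose $\|u\|_1\le R$, and take $k=\lceil32R^2K^{-2}\ln(40/p_K)\rceil$. For each $Y\in[-1,1]^P$, Hoeffding's inequality gives
$$\Pr\nolimits_{u'}\big(|Y\cdot(u-u')|>K/4\big)\le p_K/20.$$
Hence some $u'\in\mathcal M(R,k)$ satisfies
$$(\nu+\hat\nu)\big(|Y\cdot(u-u')|>K/4\big)\le p_K/10. \tag{C4}$$

For $K\ge K_1$, use $u=v$ and $R=\sqrt{2N}$, and set $v'=u'$. By (C2), the logarithm of the number of possible $v'$ is at most $CNK^{-2}\ln^2K$. This is at most $Mp_K/8$ if the constant $K_1$ is large.

For $K<K_1$, use $u=v-v_0$ and $R=\sqrt{\gamma N}$, where $v_0\in\mathcal V$ is the point near $v$, and set $v'=v_0+u'$. The logarithm of the number of possible $v'$ is at most $C\gamma N\ln(1/\gamma)$. This is at most $Mp_K/8$ if $\gamma$ is small.

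*Union bound.* For each level and each possible $v'$, apply (A5) to the set $E=\{|Y\cdot v'|>3K/4\}$. It gives $\hat\nu(E)\ge\nu(E)/2-p_K/4$, except with probability $e^{-Mp_K/4}$. The total failure probability is at most $\sum_Ke^{-Mp_K/8}$. This tends to zero because $Mp_K\ge cN^{1/4}$ and there are $O(\ln N)$ levels.

On the remaining event, (C3) and (C4) give, in turn,
$$\nu(E)\ge0.9\,p_K,\qquad\hat\nu(E)\ge0.2\,p_K,\qquad\hat\nu(|Y\cdot v|>K/2)\ge0.1\,p_K.$$
Thus $\int(Y\cdot v)^2d\hat\nu\ge K^2p_K/40\ge c_1K_0^{1/2}/40$. ∎

A unit vector with at most $\gamma N$ nonzero entries has $\ell_1$-norm at most $\sqrt{\gamma N}$. Taking $\mathcal V=\{0\}$, we find that whp, for every grid interval, the matrix $\Sigma=(\Gamma_IX)^{\mathsf T}\Gamma_IX$ satisfies
$$\Sigma_{aa}\le1,\quad\text{and every principal submatrix of size at most }\gamma N\text{ is}\succeq\lambda\,\mathrm{Id}. \tag{C5}$$

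### D. Thresholding moves a Gaussian vector away from a subspace

**Lemma 5.** *For all $\gamma,\lambda,B,\eta>0$ there is $c>0$ such that the following holds for large $N$. Let $h$ be a Gaussian vector of dimension at most $N$, with any mean $b$ and with covariance $\Sigma$ satisfying (C5). Let $\Pi$ be an orthogonal projection of rank at least $\eta N$. Then*
$$\Pr\big(\|h\|^2\le BN,\ \ \|\Pi\operatorname{sgn}h\|^2\le cN\big)\le\eta.$$

*Proof.* Since $\mathbb E\|h-b\|^2\le N$, Markov's inequality proves the claim if $\|b\|>(\sqrt B+\eta^{-1/2})\sqrt N$. Assume the opposite inequality.

At least $\eta N/2$ indices have $\Pi_{aa}\ge\eta/2$. Choose a constant $K$ so large that $8/K^2\le\eta/2$ and that the set
$$A=\{a:\ \Pi_{aa}\ge\eta/2,\ |b_a|\le K\}$$
has at least $\eta N/4$ elements.

Let $\delta\le1/2$ be a small constant, to be chosen last. The constants below do not depend on it. Write $h=h^0+\delta G$, with independent $h^0\sim\mathcal N(b,(1-\delta^2)\Sigma)$ and $G\sim\mathcal N(0,\Sigma)$. Define
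$$U=\{a\in A:|h^0_a|\le\delta\}\ \subset\ V=\{a:|h^0_a|\le\sqrt\delta\}.$$

*The set $V$ is small.* Each $h_a^0$ has variance at least $\lambda/2$. Hence $\mathbb E|V|\le C\sqrt\delta N$, and $\Pr(|V|>\gamma N)\le C\sqrt\delta$.

*The set $U$ is extensive.* Fix $A'\subset A$ of constant size $k$. By (C5), on $A'$ we may write $h^0=b+\tilde G+\sqrt{\lambda/2}\,z$. Here $z$ is standard Gaussian, and $\tilde G$ is an independent centered Gaussian vector with variances at most one.

With probability at least $1-2/K^2$, at least half of the indices in $A'$ have $|\tilde G_a|\le K$. Given $\tilde G$, each of these lies in $U$ independently with probability at least $c\delta$. For $k=\lceil C/\delta\rceil$ we get
$$\Pr(A'\cap U=\emptyset)\le3/K^2.$$
If $|U|\le|A|/(2k)$, a uniformly random $A'$ misses $U$ with probability at least $1/2$. Averaging over $A'$ therefore gives $\Pr(|U|\le c\delta N)\le6/K^2$.

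*Independent signs on $V$.* Let $y'_a=\operatorname{sgn}h_a$ for $a\in V$ and $y'_a=\operatorname{sgn}h^0_a$ otherwise. Condition on an $h^0$ with $|V|\le\gamma N$ and $|U|\ge c\delta N$. By (C5), on $V$ we may write $G=\tilde G+\sqrt\lambda\,z$, with new vectors $\tilde G$ and $z$ as above.

With probability at least $1-2/K^2$, at least half of the indices in $U$ have $|\tilde G_a|\le K$. Condition on such a $\tilde G$. The coordinates of $y'$ are now independent. On these indices,
$$y'_a=\operatorname{sgn}\big(h_a^0/\delta+\tilde G_a+\sqrt\lambda z_a\big)$$
has variance at least $c$. It follows that
$$\mathbb E\|\Pi y'\|^2\ge\sum_a\Pi_{aa}\operatorname{Var}y'_a\ge c_2\delta N.$$
A convex 1-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4$, by the convex Poincaré inequality [22]. Hence $\|\Pi y'\|>\frac12\sqrt{c_2\delta N}$ with conditional probability $1-o(1)$.

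*Signs outside $V$.* An index outside $V$ has $y'_a\neq\operatorname{sgn}h_a$ only if $|G_a|\ge\delta^{-1/2}$. Unconditionally, this has probability at most $3\delta^2$. Thus $\mathbb E\|y'-\operatorname{sgn}h\|^2\le12\delta^2N$. So $\|y'-\operatorname{sgn}h\|\le\frac14\sqrt{c_2\delta N}$, except with probability $C\delta$.

Altogether, $\|\Pi\operatorname{sgn}h\|^2>c_2\delta N/16$, except with probability $8/K^2+C\sqrt\delta+o(1)$. This is at most $\eta$ for small $\delta$. ∎

### E. Proof of Theorem 1

Let $X'$ consist of the rows of $X$ that belong to regular neurons. It is determined at time $t-\Delta$. Let $X'_S$ be its restriction to the columns in $S$.

**Lemma 6.** *For every $\eta>0$ there is $c_3>0$ such that whp at most $5\eta N$ of the $|S|$ singular values of $X'_S$ lie below $c_3$.*

*Proof.* For a regular neuron $i$, let $s_i$ be its last update time. Let $h_{(i)}\in\mathbb R^S$ be the vector of its fields (A1) at that update.

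*Most field vectors are bounded.* Fix the thresholds and run a single replica $a$. At each update, the dynamics evaluates one row of $W$ on a unit vector determined by the earlier evaluations. Orthonormalize these vectors separately for each row. The evaluations along the new orthonormal directions are independent standard Gaussians.

The square of any evaluation of row $i$ is at most the sum of the squares of these Gaussians for that row. By (U1), $\sum_i(W_i\cdot X^a(s_i-))^2$ is therefore dominated by a chi-squared variable with at most $2(t+t_0)N$ degrees of freedom. It is at most $CN$, except with exponentially small probability.

Take a union bound over $a\in S$ and sum. By Markov's inequality over the neurons and the law of large numbers for the thresholds, there is $B=B(\eta)$ such that whp
$$\|h_{(i)}\|^2\le BN\quad\text{for all but at most }2\eta N\text{ regular neurons.} \tag{E1}$$

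*Every regular neuron has unused weights.* The interval $[s_i-2\Delta,s_i)$ contains a grid interval $I$. Write $\Gamma=\Gamma_I$. Let $\mathcal H_i$ be generated by all thresholds, all rows of $W$ other than $W_i$, and $(1-\Gamma^{\mathsf T}\Gamma)W_i$.

All earlier updates of neuron $i$ precede $I$. By (C1), none of them depends on $\Gamma W_i$ in any replica. By induction over the updates, $\mathcal H_i$ determines all $P$ trajectories before time $s_i$. In particular, it determines $\Gamma X(s_i-)=\Gamma X$.

The vector $\Gamma W_i$ is standard Gaussian and independent of $\mathcal H_i$. Moreover,
$$h^a_{(i)}=(\Gamma W_i)\cdot(\Gamma X^a)+b_a,$$
where $b_a$ is $\mathcal H_i$-measurable. Given $\mathcal H_i$, the vector $h_{(i)}$ is thus Gaussian, and its covariance is the restriction of $(\Gamma X)^{\mathsf T}\Gamma X$ to $S$.

*Collecting rows.* Visit the regular neurons in the order of the times $s_i$. Accept the row $\operatorname{sgn}h_{(i)}$ if its squared distance from the span of the rows already accepted exceeds $cN$, with $c\le1$ from Lemma 5.

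Say that neuron $i$ *fails* if its row is rejected although the following three conditions hold:

- its grid interval satisfies (C5);
- at most $|S|-\eta N$ rows have been accepted before it;
- $\|h_{(i)}\|^2\le BN$.

The first two conditions, the current span and all earlier failures are $\mathcal H_i$-measurable. By Lemma 5, each neuron fails with conditional probability at most $\eta$. Hence whp at most $2\eta N$ neurons fail. There are at least $|S|$ regular neurons by (U1). With (C5) and (E1), the number $q$ of accepted rows is whp at least $|S|-4\eta N$.

Divide the accepted rows by $\sqrt N$, and let $z_1,\dots,z_q$ be the squared singular values of the resulting matrix. The Gram determinant is the product of the successive squared distances, so $\prod_jz_j\ge c^q$. Also $\sum_jz_j\le q$, so $\sum_{z_j>1}\ln z_j\le q$. Therefore
$$\#\{j:z_j<c_3^2\}\cdot\ln(c_3^{-2})\le q\,\big(1+\ln(1/c)\big).$$
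For small $c_3$, the count is at most $\eta N$. Adding the other regular rows can only increase the singular values. ∎

It remains to remove the exceptional directions. We use the last grid interval $I=(t-\Delta,t]$ and the constants $\gamma,\lambda$ of Lemma 4. We will choose first $\eta<1$ and then $\zeta$ small.

Suppose a unit vector $v$ satisfies
$$\|Xv\|\le\zeta,\qquad\|v_{S^c}\|_1\le\zeta\sqrt N. \tag{E2}$$
Sparsify $v_{S^c}$ with $R=\zeta\sqrt N$ and $k=\lceil\eta N\rceil$. The columns of $X'$ have norm at most one, so
$$\mathbb E_{u'}\|X'(v_{S^c}-u')\|^2\le R^2/k\le\zeta^2/\eta.$$
Hence some $u'\in\mathcal M(R,k)$ satisfies $\|X'_Sv_S+X'u'\|\le2\zeta/\sqrt\eta$.

Let $E\subset\mathbb R^S$ be spanned by the right singular vectors of $X'_S$ with singular values below $c_3$. By Lemma 6, whp $\dim E\le5\eta N$. Let $Q$ be the pseudoinverse of $X'_S$ formed from the other singular values. Then $\|Q\|\le1/c_3$ and $QX'_S=1-\Pi_E$, where $\Pi_E$ projects onto $E$. It follows that
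$$\|v_S-\Pi_Ev_S+QX'u'\|\le\frac{2\zeta}{c_3\sqrt\eta}.$$

Let $\mathcal E$ be a $\sqrt\gamma/3$-net of the unit ball of $E$ with at most $(9/\sqrt\gamma)^{\dim E}$ points. Define
$$\mathcal V=\{e-QX'u':\ e\in\mathcal E,\ u'\in\mathcal M(R,k)\}$$
if $\dim E\le5\eta N$, and $\mathcal V=\{0\}$ otherwise. This set depends only on $X'$, so it is measurable at the start of $I$. By (C2), $|\mathcal V|\le e^{\gamma N}$ if $\eta$ is small.

Since $|S|\le N$, whp every $v$ satisfying (E2) is within $\ell_1$-distance
$$\sqrt N\Big(\frac{\sqrt\gamma}3+\frac{2\zeta}{c_3\sqrt\eta}+\zeta\Big)$$
of $\mathcal V$. Choose $\zeta<\sqrt\lambda$ so small that this is at most $\sqrt{\gamma N}$. By Lemma 4, whp every such $v$ then has
$$\|Xv\|\ge\|\Gamma_IXv\|\ge\sqrt\lambda>\zeta,$$
which contradicts (E2). Thus (4) holds with $c=\zeta$. ∎

### F. Proof of Theorem 2

By the minimax theorem,
$$\kappa(\ell)=\sqrt N\,\min\big\{\|Xv\|:\ \|v\|_1=1,\ \ell_av_a\ge0\text{ for all }a\big\}. \tag{F1}$$
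Every $v$ in this minimum satisfies $\|v\|\ge P^{-1/2}$. Part 1 therefore follows from Theorem 1 with $S=\{1,\dots,P\}$.

*Part 2.* Draw a uniformly random subset $S\subset\{1,\dots,P\}$ and a standard Gaussian vector $G\in\mathbb R^N$, independently of each other and of the network. Whp $|S|\le n(t)-\epsilon N/4$. By Theorem 1, (4) then holds whp with some constant $c$, which we now keep fixed.

Let $w$ be the projection of $G$ onto the orthogonal complement of $\{X^a:a\in S\}$, and put $k=\lfloor c^2N/4\rfloor$. Consider a set $A\subset S^c$ with $|A|\le k$. For $v$ supported on $S\cup A$, (4) gives $\|Xv\|\ge c\|v\|/2$. Given $X$ and $S$, the Gaussian vector $(w\cdot X^a)_{a\in A}$ thus has covariance $\succeq(c^2/4)\,\mathrm{Id}$.

Bounding its density and summing over $A$, we see that the set
$$Z=\{a\notin S:\ |w\cdot X^a|\le\zeta\}$$
has at least $k$ elements with probability at most $2^P(2\zeta/c)^k$. This tends to zero for a small constant $\zeta$.

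For given $X$ and $G$, call $S$ *good* if (4) holds, $|Z|\le k$, $\|w\|\le2\sqrt N$, and $w\cdot X^a\ne0$ for all $a\notin S$. We have shown that the expected fraction of good sets tends to one.

For a good set, write $w=G+\sum_{a\in S}z_aX^a$ and define a labeling by
$$\ell_a=\operatorname{sgn}z_a\quad(a\in S),\qquad\ell_a=\operatorname{sgn}(w\cdot X^a)\quad(a\notin S).$$
By the Karush–Kuhn–Tucker conditions, $w$ is the point nearest to $G$ in the cone $\{u:\ell_a\,u\cdot X^a\ge0\text{ for all }a\}$. So $\ell$ determines $w$, and with it $S=\{a:w\cdot X^a=0\}$. Distinct good sets therefore give distinct labelings.

Each of these labelings has a margin bounded below. Indeed, for $v$ as in (F1),
$$\zeta\sum_{a\notin S\cup Z}|v_a|\le\sum_a|v_a|\,|w\cdot X^a|=w\cdot Xv\le2\sqrt N\,\|Xv\|,$$
and $\sum_{a\in Z}|v_a|\le\sqrt k\,\|v\|\le c\sqrt N\|v\|/2$. Inserting both bounds in (4) yields
$$(1+2/\zeta)\,\|Xv\|\ge c\|v\|/2\ge c/(2\sqrt{2N}).$$
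Hence $\kappa(\ell)\ge\kappa_0:=c/[2\sqrt2\,(1+2/\zeta)]$.

There are as many labelings as subsets. The fraction of labelings with margin at least $\kappa_0$ is therefore at least the fraction of good sets. Taking expectations proves part 2.

*Part 3.* At most $2\sum_{j<d}\binom{P-1}j$ labelings of $P$ vectors spanning $d$ dimensions are strictly separable [3]. By (5), whp $d\le n(t)+\epsilon N/4\le P/2-\epsilon N/4$. Hoeffding's inequality then shows that the separable fraction tends to zero. ∎

### G. Proof of Proposition 3

Whp $\|J\|\le|\bar g|+3g$. The common noise cancels in the difference of two trajectories. Gronwall's inequality gives
$$\|x^a(t)-x^b(t)\|\le R:=2K\sqrt L\,e^{\Lambda t}\qquad\text{for all }a,b.$$
Let $\bar x$ be the mean of all responses, and let $\bar x_\pm$ be the means of the two classes. Averaging the constraints in (3) over each class gives $\kappa\le\|\bar x_+-\bar x_-\|/2$.

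Whp both classes have at least $P/3$ members. Given the network and such class sizes, each class is a uniform sample without replacement. Hence $\mathbb E\|\bar x_\pm-\bar x\|^2\le3R^2/P$. For $t\le(3\Lambda)^{-1}\ln(N/L)$, the conditional second moment of the margin satisfies
$$\mathbb E\kappa^2\le\frac{3R^2}{P}\le\frac{12K^2N}{P}\Big(\frac LN\Big)^{1/3}\longrightarrow0.\qquad∎$$
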